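# Learnability and Definability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A first-order theory may constrain a concept without supplying any formula for it. We prove a Beth theorem for PAC learning in this situation. A theory makes a concept learnable in every structure if and only if one formula, not mentioning the concept, defines it on every finite sample from parameters in that sample. When the VC-dimension is $d$, $O(d^2\log^2 d)$ parameters suffice. A suitable formula can be computed from the axioms. We also show that the formula cannot in general be chosen to have finite VC-dimension, even when $d=1$.

## 1 Introduction

Osherson, Stob and Weinstein [17] proposed two ways of bringing Model Theory to bear on concept discovery. In the first, concepts are presented by formulas, and the learner must be probably approximately correct. In the second, the learner has background axioms about a predicate $C$, and must find in the limit a $C$-free description of it. They sought logical characterizations of learnability, and means for telling from the axioms whether an inquiry can succeed. Since Laskowski [13], much has been discovered about PAC learning of concepts presented by a formula. Much less is known about PAC learning from axioms.

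This paper characterizes the theories from which PAC learning is possible. The answer has the form of a classical definability theorem (see [6, 11]). Beth showed that if the axioms leave at most one candidate for $C$ in each structure, then $C$ has an explicit definition. Chang and Makkai showed that if they leave fewer than $2^\kappa$ candidates in each structure of infinite size $\kappa$, then $C$ has a definition with parameters. We show that they leave a *learnable* class of candidates exactly when $C$ has a definition *from boundedly many examples*.

Three lines of earlier work come closest.

- Zambella [18] proved that if a complete theory leaves a class of finite VC-dimension, then some formula fits $C$ on every finite set. His parameters range over the whole structure, and he gives no bound on their number. His conclusion does not imply learnability, since every subset of the random graph can be fitted in this sense.
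- When the concepts are already the instances of a given formula, definability from examples was conjectured by Laskowski. Chernikov and Simon [7] proved it under the assumption that all formulas have finite VC-dimension, and Eshel and Kaplan [9] proved it in general. Bays, Kaplan and Simon [3] obtained the stronger, "honest" version. These arguments depend on the dual VC-dimension, which can be exponential in $d$.
- Dropping the demand for a formula gives the sample compression problem of Littlestone and Warmuth [14]. Moran and Yehudayoff [16] solved it with $2^{O(d)}$ examples, and Cai et al. [5] with $O(d^2\log^2 d)$. The latter scheme consults an arbitrary linear ordering of the concepts.

Our theorem gives honest definitions for arbitrary theories, with the bound of [5]. Section 4.3 shows that it cannot be obtained by first embedding the candidates in a definable class of finite VC-dimension.

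## 2 Learning from a theory in the PAC framework

### 2.1 Paradigm

Fix a countable first-order language $\mathcal L$ with identity. By a *structure* we mean an $\mathcal L$-structure $\mathcal S$, with domain $|\mathcal S|$. By a *theory* we mean a set of sentences in a countable language that extends $\mathcal L$ by a unary predicate $C$, and possibly by other symbols. Nothing below changes if $C$ has greater arity, provided that points are read as tuples.

**(1) DEFINITION:** Let theory $T$ be given.

(a) $\mathrm{CON}(T,\mathcal S)$ is the collection of sets that interpret $C$ in some expansion of $\mathcal S$ to a model of $T$.

(b) $T$ is *learnable* just in case $\mathrm{CON}(T,\mathcal S)$ is PAC learnable for every countable $\mathcal S$.

(c) $\dim(T)$ is the supremum of the VC-dimensions of $\mathrm{CON}(T,\mathcal S)$ over countable $\mathcal S$.

Recall that a class *shatters* a set if it cuts out all of its subsets. Its VC-dimension is the supremum of the sizes of the finite sets it shatters. We use three standard results [4, 10].

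- On a countable domain, a class is PAC learnable iff its VC-dimension is finite.
- A class of dimension at most $d$ has at most $\sum_{i\le d}\binom ni\le(n+1)^d$ traces on $n$ points.
- For such a class on a finite probability space, and $\varepsilon\le 1/2$, some set of $O((d/\varepsilon)\log(1/\varepsilon))$ points meets every member of probability at least $\varepsilon$. Such a set is an *$\varepsilon$-net*.

Write $\varphi(A;\bar b)$ for $\{a\in A\mid \mathcal S\models\varphi(a;\bar b)\}$.

**(2) DEFINITION:** Let $\varphi(x;y_1,\dots,y_k)$ be a formula of $\mathcal L$. In both clauses, $\mathcal S$ ranges over all structures, $X$ over $\mathrm{CON}(T,\mathcal S)$, and $A$ over subsets of $|\mathcal S|$ with at least two members.

(a) $\varphi$ *defines $C$ from examples* just in case for all $\mathcal S$, $X$ and finite $A$ there is $\bar b\in A^k$ with $\varphi(A;\bar b)=X\cap A$.

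(b) $\varphi$ does so *honestly* just in case for all $\mathcal S$, $X$, $A$ and finite $A_0\subseteq A$ there is $\bar b\in A^k$ with
$$X\cap A_0\subseteq\varphi(A;\bar b)\subseteq X.$$

Clause (b) adapts a notion from [7]. In it $A$ may be infinite. Taking $A=|\mathcal S|$ yields hypotheses with no false positives anywhere.

### 2.2 Examples

**(3) EXAMPLE:** Let $T$ consist of an $\mathcal L$-theory together with $\exists\bar w\,\forall x(Cx\leftrightarrow\psi(x;\bar w))$, where $\psi$ is a formula of $\mathcal L$. The concepts are then the instances of $\psi$. This is the case treated in [3, 7, 9].

**(4) EXAMPLE:** Let the vocabulary of $\mathcal L$ be one binary relation symbol $R$, and let $T_0$ consist of
$$\forall xy(Rxy\vee Ryx)\qquad\text{and}\qquad\forall xy(Rxy\wedge Cy\to Cx).$$
No pair is shattered, so $\dim(T_0)=1$. Since $R$ need not be transitive, it is not evident what formula to use. In fact, $\exists z(Rxz\wedge Rzb)$ fits any finite sample that contains a positive example, for a suitable positive example $b$.

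*Proof:* Choose $b$ with the most $R$-predecessors among the positive examples. The formula holds only of members of the concept. If it failed of a positive example $x$, then every predecessor of $b$ would precede $x$. Also $x$ precedes itself but not $b$. This contradicts the choice of $b$. ■

The example displays the main difficulty. The labels "$y$ is in $C$, $x$ is not" are compatible with $T_0$ exactly when there is no $R$-path from $x$ to $y$. So even the compatibility of two labels with a theory need not be first-order expressible.

## 3 The definability theorem

### 3.1 Statement and overview

**(5) THEOREM:** For every theory $T$, the following are equivalent.

(a) $T$ is learnable.

(b) Some formula of $\mathcal L$ defines $C$ from examples.

(c) Some formula of $\mathcal L$ honestly defines $C$ from examples.

When they hold, $\dim(T)$ is finite. If $\dim(T)\le d$, where $d\ge2$, then the formula in (c) may be taken to have $k=O(d^2\log^2 d)$ parameters, with an absolute implied constant.

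Taking $A_0=A$ shows that (c) implies (b). If (b) holds and a set of size $n\ge2$ is shattered, then $2^n\le n^k$. So (b) implies (a). The rest of Section 3 derives the remaining assertions from (a).

We first replace compatibility with $T$ by a hierarchy of first-order approximations. A labeling that passes one of these tests need not extend to any concept. We show that it nonetheless extends to a random function that behaves like a concept on each small set.

We then follow the outer plan of Cai et al. [5]. The target is perturbed in rounds, each adding a little error and a constant amount of entropy. The process ends with an $\varepsilon$-net, and a weighted vote recovers the labels. Their round depends on an ordered class of true concepts. Lemmas (10), (14) and (15) provide a round that works with the approximations alone.

### 3.2 Degrees of consistency

Write $C^1x$ for $Cx$ and $C^0x$ for $\neg Cx$. The next lemma supplies a first-order counterpart of the "witnesses" used in computable learning theory [8].

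**(6) LEMMA:** If $T$ is learnable then $\dim(T)$ is finite. If $\dim(T)\le d$, there are formulas $\theta_s(x_0,\dots,x_d)$ of $\mathcal L$, for $s\in\{0,1\}^{d+1}$, such that:

(a) $T\models\forall\bar x\,(\bigwedge_{i\le d}C^{s_i}x_i\to\theta_s(\bar x))$ for each $s$;

(b) $\bigwedge_s\theta_s(\bar x)$ is unsatisfiable.

*Proof:* A *copy* of $T$ results from replacing the symbols outside $\mathcal L$ by fresh ones. Take new constants $a_i$, for $i\in\omega$. For each finite $F\subseteq\omega$, take a copy of $T$ together with sentences saying that its concept contains $a_i$ iff $i\in F$. If $\dim(T)$ is infinite, the union of these theories is finitely satisfiable. The $\mathcal L$-reduct of a countable model then shows that $T$ is not learnable.

Now let $\dim(T)\le d$. For each $s$, let $\Sigma_s$ be a copy of $T$ together with sentences saying that its concept has pattern $s$ on $a_0,\dots,a_d$. The union of the $\Sigma_s$ is inconsistent, and distinct $\Sigma_s$ share only $\mathcal L$ and the constants. By compactness and Craig interpolation, we may replace the $\Sigma_s$ one at a time by consequences $\theta_s(\bar a)$ in the shared vocabulary, preserving inconsistency. Since the constants do not occur in $T$, (a) and (b) follow. ■

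Fix $d\ge2$ and such formulas $\theta_s$. Also fix $\mathcal S$, $X$, $A$ and $A_0$ as in (2)b, and let $c$ be the characteristic function of $X$. A *labeling* is a finite subset of $|\mathcal S|\times\{0,1\}$.

**(7) DEFINITION:** Let labeling $\sigma$ be given.

(a) $\sigma$ is *$0$-consistent* just in case it is a function and $\mathcal S\models\theta_{\sigma(a_0)\dots\sigma(a_d)}(a_0,\dots,a_d)$ for all $a_0,\dots,a_d$ in its domain.

(b) $\sigma$ is *$(m+1)$-consistent* just in case for every $y\in|\mathcal S|$ there is $b\in\{0,1\}$ such that $\sigma\cup\{(y,b)\}$ is $m$-consistent.

Of the following facts, (a)–(c) are proved by induction on $m$, using (6)a for (b). Fact (d) follows from (6)b.

**(8)** (a) Subsets of $m$-consistent labelings are $m$-consistent. Hence $(m+1)$-consistency implies $m$-consistency.

(b) Every finite part of $c$ is $m$-consistent, for all $m$.

(c) For fixed $m$ and bits $b_1,\dots,b_j$, the $m$-consistency of $\{(y_1,b_1),\dots,(y_j,b_j)\}$ is expressed by a formula of $\mathcal L$ that does not depend on $\mathcal S$.

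(d) The $0$-consistent functions with a given finite domain $Z$ form a class of VC-dimension at most $d$. There are thus at most $(|Z|+1)^d$ of them.

### 3.3 Random concepts

All probability spaces below are finite. We write $h{\restriction}B$ for restriction.

**(9) DEFINITION:** A *random concept* is a random variable $h$ with values in $\{0,1\}^A$. It is *$n$-sound* just in case for every $B\subseteq A$ with $|B|\le n$,
$$\Pr[h{\restriction}B\text{ is not }n\text{-consistent}]\le 1/n.$$

Soundness becomes stronger as $n$ grows. The constant random concept $c{\restriction}A$ is $n$-sound for all $n\ge1$.

**(10) LEMMA:** For every $n\ge1$ there are $m$ and $\ell$, depending only on $n$ and $d$, with the following property. Every $m$-consistent labeling $\pi$ with domain included in $A$ has extensions $g_1,\dots,g_\ell\in\{0,1\}^A$ such that a uniformly chosen term of this list is $n$-sound.

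*Proof:* Choose $\lambda>1$ with $\lambda^n\le1+1/n$. Choose $z$ such that $(j+1)^d<\lambda^j$ for all $j>z$, and put $m=z+2n$. For $Z\subseteq A$ with $|Z|\le z+n$, let
$$P(Z)=\{\sigma\in\{0,1\}^Z\mid \pi\cup\sigma\text{ is }(m-|Z|)\text{-consistent}\}.$$
By (7)b, if $Z\subseteq Z'$ then every member of $P(Z)$ has an extension in $P(Z')$.

The quantity $|P(Z)|\lambda^{-|Z|}$ takes finitely many values. Fix $Z$ maximizing it. The value at $\emptyset$ is $1$, so (8)d gives $|Z|\le z$.

For $\sigma\in P(Z)$, define $g_\sigma\supseteq\sigma$ by choosing, separately for each $y\in A-Z$, a value with
$$\sigma\cup\{(y,g_\sigma(y))\}\in P(Z\cup\{y\}).$$
Since consistent labelings are functions, $g_\sigma$ extends $\pi$.

Let $B\subseteq A$ have at most $n$ members. By maximality, $|P(Z\cup B)|\le(1+1/n)|P(Z)|$. So all but a fraction $1/n$ of the $\sigma\in P(Z)$ have exactly one extension $\tau\in P(Z\cup B)$. Consider such a $\sigma$ and any $y\in B-Z$. The labeling $\sigma\cup\{(y,g_\sigma(y))\}$ also has an extension in $P(Z\cup B)$, and this can only be $\tau$. Hence $g_\sigma{\restriction}B\subseteq\tau$, so $g_\sigma{\restriction}B$ is $n$-consistent.

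Put $\ell=((z+1)^d)!$ and list each $g_\sigma$ equally often. ■

### 3.4 Three lemmas about games

Consider a matrix with entries in $[0,1]$, and regard its rows as functions on the columns. The matrix *$\gamma$-shatters* columns $y_1,\dots,y_D$ just in case there is a real $t$ such that, for every $s\in\{-1,1\}^D$, some row $f$ has $s_j(f(y_j)-t)\ge\gamma$ for all $j$. Averages of rows or columns may contain repetitions.

We rely on the following form of the uniform convergence theorem of Alon, Ben-David, Cesa-Bianchi and Haussler [1].

**(11) FACT:** For every rational $\varepsilon>0$ there is a rational $\gamma>0$, and for every $D$ there is then an $N$, such that the following holds. If a finite matrix $\gamma$-shatters no $D$ columns, then every convex combination of its columns lies within $\varepsilon$, in all rows, of the average of some $N$ columns. The numbers $\gamma$ and $N$ can be computed.

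The first lemma combines this fact with the minimax theorem, in the manner of [16].

**(12) LEMMA:** Let $\varepsilon$ and $\gamma$ be as in (11). For every $D$ there is $N$ such that each finite, nonempty matrix that $\gamma$-shatters no $D$ columns satisfies one of the following.

(a) The average of some $N$ columns is at least $\varepsilon$ in every row.

(b) The average of some $N$ rows is at most $3\varepsilon$ in every column.

*Proof:* The transpose $\gamma$-shatters no $2^D$ columns, by Assouad's argument [2]. Indeed, suppose it did, and index the corresponding rows $f_s$ of the original matrix by $s\in\{-1,1\}^D$. For each $j$ some column $y_j$ would have $s_j(f_s(y_j)-t)\ge\gamma$ for all $s$. Then $y_1,\dots,y_D$ would be $\gamma$-shattered.

By the minimax theorem, either some convex combination of columns is at least $2\varepsilon$ throughout, or some convex combination of rows is at most $2\varepsilon$ throughout. Apply (11) to the matrix or to its transpose. The product of the two resulting sample sizes serves as $N$. ■

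The second lemma is a case of the theorem on stable committees of Jiang, Munagala and Wang [12]. We include its short proof. Put $K=762$.

**(13) LEMMA:** Every finite, nonempty set $\mathcal V$ of real random variables on a space $\Omega$ has members $v_1,\dots,v_K$ such that $\Pr[v>\max_j v_j]\le1/32$ for all $v\in\mathcal V$.

*Proof:* One player names $127$ members of $\mathcal V$, with pointwise maximum $M$. The other names one member $v$, and wins if $v(\omega)>M(\omega)$ at a random $\omega$. Against any mixed strategy of the second player, the first may draw $127$ times independently from that strategy. By symmetry she then loses with probability at most $1/128$. So by minimax she has one mixed strategy that achieves this against every $v$.

Let $\mu(\omega)$ be a median of $M(\omega)$ under this strategy. Then $\Pr[v>\mu]\le1/64$ for every $v$. Now play the strategy six times independently. For each $\omega$, the chance that all six maxima fall below $\mu(\omega)$ is at most $1/64$. So some outcome $v_1,\dots,v_K$ has $\Pr[\max_j v_j<\mu]\le1/64$. Add the two bounds. ■

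The third lemma starts from many random sets, each detected by its own point. It selects among them so that a few points suffice for detection, while no point is covered often. The bounds do not depend on the number of sets.

**(14) LEMMA:** Let $0<\delta\le1/2$. Let $E_1,\dots,E_N$ be random subsets of $A$ on a space $\Omega$, and put $E_0=\emptyset$. Suppose that:

(i) for each $i\ge1$ there is $x_i\in A$ with $\Pr[x_i\in E_i]\ge1/8$;

(ii) $\frac1N\sum_i\Pr[y\in E_i]\le\delta/(16K)$ for all $y\in A$.

Then there are $Y\subseteq A$ with $|Y|\le3K/\delta$, and a random index $J\in\{0,\dots,N\}$ on an extension of $\Omega$, such that
$$\Pr[E_J\cap Y\ne\emptyset]\ge1/128\qquad\text{and}\qquad\Pr[y\in E_J]\le2\delta\ \text{ for all }y\in A.$$

*Proof:* Points that belong to the same sets $E_i(\omega)$ are interchangeable, so we may assume $A$ finite. For a distribution $p$ on $A$, define the random set
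$$I(p)=\{i\mid p(E_i)\ge\delta\}.$$
By (ii) and Markov's inequality, its expected size is at most $N/(16K)$. There are only finitely many random variables $|I(p)|$. So (13) provides $p_1,\dots,p_K$ such that, for all $p$,
$$\Pr\big[\,|I(p)|>\max_j|I(p_j)|\,\big]\le1/32.$$

Let $U=\bigcup_jI(p_j)$. Its expected size is at most $N/16$, so we may fix $i\ge1$ with $\Pr[i\in U]\le1/16$. By (i), the event $G=\{x_i\in E_i\text{ and }i\notin U\}$ has probability at least $1/16$. Let $U'$ be $U\cup\{i\}$ on $G$, and $U$ elsewhere. On $G$, the inclusion $U'\subseteq I(p)$ implies $|I(p)|>\max_j|I(p_j)|$. Therefore
$$\Pr[U'\not\subseteq I(p)]\ge1/32\quad\text{for every }p.$$

Consider the game in which one player picks a function $J$ on $\Omega$ with $J(\omega)\in U'(\omega)\cup\{0\}$, and the other picks $y\in A$. The first player receives
$$\Pr[J\ne0]-\frac{1}{2\delta}\Pr[y\in E_J].$$
Against a mixed strategy $p$, she may take $J\in U'-I(p)$ where possible, and $J=0$ elsewhere. Since then $p(E_J)<\delta$, she earns at least $1/64$. By minimax, some randomized $J$ earns at least $1/64$ against every $y$. For this $J$ we have $\Pr[J\ne0]\ge1/64$, and $\Pr[y\in E_J]\le2\delta$ for all $y$.

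Let $Y$ consist of $x_i$ and of $\lceil1/\delta\rceil$ independent draws from each $p_j$. At any outcome with $J\ne0$, either $x_i\in E_J$ or some $p_j(E_J)\ge\delta$. In both cases $Y$ meets $E_J$ with probability at least $1-1/e>1/2$. Some value of $Y$ is therefore as required. ■

### 3.5 One round

Let $H$ denote entropy, with natural logarithms. The next lemma says that either a few further points nearly determine a random concept, or a slight perturbation raises its entropy.

**(15) LEMMA:** There is an absolute constant $\alpha$ with the following property. For every rational $\delta\in(0,1/2]$ and every $n\ge1$ there are $m$ and $n'\ge\max(m,n)$, depending only on $d,\delta,n$, such that for every $n'$-sound $h$ and finite $Z\subseteq A$, one of the following holds.

(a) There is $W\subseteq A$ with $|W|\le\alpha(d/\delta)\ln(1/\delta)$ such that, for every $x\in A_0$,
$$\Pr\big[\,h{\restriction}(Z\cup W)\cup\{(x,1-h(x))\}\text{ is }m\text{-consistent}\,\big]<1/8.$$

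(b) There are $Y\subseteq A$ with $|Y|\le\alpha/\delta$, and an $n$-sound $h'$ on an extension of the space of $h$, such that $\Pr[h'(y)\ne h(y)]\le\delta$ for all $y\in A$, and
$$H(h'{\restriction}(Z\cup Y))\ge H(h{\restriction}Z)+1/256.$$

*Proof:* We choose numbers in the following order.

- Put $\varepsilon=\delta/(48K)$, and take $\gamma$ from (11).
- Take $D$ with $\gamma D>2\sqrt{dD\ln(D+1)}+2$, and then $N$ from (12).
- Take an integer $q\ge\max\{D,\ (N+1)n,\ 8/\varepsilon\}$.
- Take $m$ and $\ell$ from (10) applied to $2q$, and put $n'=\max(m,2q)$.

Let $h$ be defined on $\Omega$. Regard it as defined on $\Omega'=\Omega\times\{1,\dots,\ell\}$, where the second factor is uniform. A *rival* is a random concept $g$ on $\Omega'$ such that:

- $g$ is $q$-sound;
- $g$ always agrees with $h$ on $Z$;
- $\Pr[g(x)\ne h(x)]\ge1/8$ for some $x\in A_0$.

Since $\Omega'$ and $A_0$ are finite, the rivals form a closed subset of the compact space $(\{0,1\}^A)^{\Omega'}$. Put $f_g(y)=\Pr[g(y)\ne h(y)]$. We need two observations.

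**(16)** If the inequality in (a) fails for a finite set $W$, then some rival always agrees with $h$ on $W$.

Suppose it fails at $x$. At each $\omega$ where the labeling displayed in (a) is $m$-consistent, let $g(\omega,1),\dots,g(\omega,\ell)$ be its extensions from (10). Elsewhere let $g=h$. On any set of at most $q$ points, $g$ fails to be $q$-consistent with probability at most $1/(2q)+1/n'\le1/q$. So $g$ is the desired rival.

**(17)** The matrix with rows $f_g$, for rivals $g$, does not $\gamma$-shatter any $D$ columns.

Suppose it $\gamma$-shatters $y_1,\dots,y_D$. For a uniformly random $s\in\{-1,1\}^D$, the expectation of $\max_g\sum_js_jf_g(y_j)$ is then at least $\gamma D$. On the other hand, $g$ and $h$ are both $0$-consistent on these points except with probability $2/q\le2/D$. Hence
$$\sum_js_jf_g(y_j)\le2+\max_{\sigma,\tau}\sum_{j:\ \sigma(y_j)\ne\tau(y_j)}s_j,$$
where $\sigma,\tau$ range over the $0$-consistent functions on $\{y_1,\dots,y_D\}$. The maximum is over at most $(D+1)^{2d}$ sums, each of at most $D$ independent signs. By the usual exponential moment bound, its expectation is at most $\sqrt{2D\cdot2d\ln(D+1)}$. This contradicts the choice of $D$, and proves (17).

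*Case 1: there are $y_1,\dots,y_N\in A$ with $\frac1N\sum_jf_g(y_j)\ge\varepsilon$ for every rival $g$.*

Give $B=\{y_1,\dots,y_N\}$ the distribution of a uniformly chosen term of this list. Consider the sets on which two $0$-consistent functions with domain $B$ disagree. They have at most $(\sum_{i\le d}\binom ji)^2$ traces on $j$ points, so their VC-dimension is $O(d)$. Let $W$ be an $(\varepsilon/2)$-net for them. It may be taken of the size stated in (a).

A rival that always agreed with $h$ on $W$ would satisfy
$$\frac1N\sum_jf_g(y_j)\le\frac\varepsilon2+\frac2q<\varepsilon.$$
So there is no such rival, and (a) holds by (16).

*Case 2: otherwise.*

Rivals exist in this case. For each finite, nonempty $A_1\subseteq A$, the matrix of (17) has finitely many distinct rows on $A_1$, and alternative (12)a is excluded. So some $N$ rivals have average at most $3\varepsilon$ throughout $A_1$. By compactness of the set of $N$-tuples of rivals, there are rivals $g_1,\dots,g_N$ with
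$$\frac1N\sum_if_{g_i}(y)\le3\varepsilon=\frac{\delta}{16K}\qquad\text{for all }y\in A.$$

Apply (14) to $E_i=\{y\mid g_i(y)\ne h(y)\}$, obtaining $Y$ and $J$. Put $g_0=h$. Let $h'$ be $h$ or $g_J$ according to an independent fair coin. Then $\Pr[h'(y)\ne h(y)]\le\delta$ for all $y$. Since $h'$ always equals one of $g_0,\dots,g_N$, and $(N+1)/q\le1/n$, it is $n$-sound.

It remains to estimate the entropy. We have $h'{\restriction}Z=h{\restriction}Z$. Condition on a value $\sigma$ of this variable, and let $\beta_\sigma$ be the conditional probability that $E_J$ meets $Y$. When it does, $h$ and $g_J$ have different patterns on $Y$. So no value of $h'{\restriction}Y$ has conditional probability above $1-\beta_\sigma/2$. The conditional entropy is therefore at least $-\ln(1-\beta_\sigma/2)\ge\beta_\sigma/2$. The mean of $\beta_\sigma$ is at least $1/128$, and the chain rule yields (b). ■

### 3.6 Construction of the formula

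Let $\rho$ be the least positive integer with
$$\rho/256>d\ln(16\alpha\rho^2+1)+2,$$
and put $\delta=1/(16\rho)$. Then $\rho=O(d\log d)$, and
$$k_0=\lceil16\alpha\rho^2+\alpha(d/\delta)\ln(1/\delta)\rceil=O(d^2\log^2d).$$
Set $n_\rho=k_0+16$. Working downwards, for $r<\rho$ let $m_r$ and $n_r$ be the numbers $m$ and $n'$ that (15) assigns to $n=n_{r+1}$. All these numbers depend only on $d$.

Begin with $h_0=c{\restriction}A$ and $Z_0=\emptyset$. Apply (15) repeatedly, as long as alternative (b) holds, each time adding $Y$ to the current set. After $r$ rounds we have an $n_r$-sound $h_r$ and a set $Z_r$ with
$$|Z_r|\le r\alpha/\delta,\qquad H(h_r{\restriction}Z_r)\ge r/256,\qquad\Pr[h_r(y)\ne c(y)]\le r\delta\le1/16\ \text{ for all }y\in A.$$

The process cannot complete $\rho$ rounds. If it did, then by distinguishing whether $h_\rho{\restriction}Z_\rho$ is $0$-consistent we would obtain
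$$H(h_\rho{\restriction}Z_\rho)\le\ln2+d\ln(|Z_\rho|+1)+\frac{|Z_\rho|\ln2}{n_\rho}<\rho/256.$$
So (15)a holds at some stage $r<\rho$. Write $h=h_r$, $m=m_r$ and $Z=Z_r\cup W$. Then $|Z|\le k_0$.

For $\sigma\in\{0,1\}^Z$, define a predictor $e_\sigma$ by:
$$e_\sigma(x)=0\ \text{ if }\sigma\cup\{(x,0)\}\text{ is }m\text{-consistent};\qquad e_\sigma(x)=1\ \text{ otherwise.}$$
Take $\sigma=h{\restriction}Z$, and consider two kinds of point.

- If $x\in A-X$, the predictor is right whenever $h(x)=0$ and $h{\restriction}(Z\cup\{x\})$ is $m$-consistent. It thus errs with probability at most $1/16+1/16$.
- If $x\in A_0\cap X$, then by (15)a it errs with probability at most $1/16+1/8$.

Now condition on the $0$-consistency of $h{\restriction}Z$, which has probability at least $15/16$. With $A^*=(A-X)\cup A_0$, we obtain:

**(18)** There is a distribution on the $0$-consistent $\sigma\in\{0,1\}^Z$ under which $\Pr[e_\sigma(x)\ne c(x)]\le1/4$ for every $x\in A^*$.

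As in [5], we replace this distribution by weights computed from a few labeled points, using the weighted majority method [15]. Given $u_1,\dots,u_t\in A^*$, assign each $0$-consistent $\sigma\in\{0,1\}^Z$ the weight $2^{-j}$, where $j$ is the number of indices $i$ with $e_\sigma(u_i)\ne c(u_i)$. The *vote* accepts $x$ just in case the $\sigma$ with $e_\sigma(x)=1$ carry more than half of the weight.

Start with the empty list. As long as the vote is wrong at some point of $A^*$, append such a point. Each step multiplies the total weight by at most $3/4$. By (18), after $t$ steps some predictor has erred at most $t/4$ times. Hence
$$2^{-t/4}\le(k_0+1)^d(3/4)^t,$$
so $t\le9d\ln(k_0+1)$. When the procedure stops, the vote accepts every member of $X\cap A_0$ and no member of $A-X$.

By (8)c, the vote is expressed by a formula of $\mathcal L$ whose parameters are the members of $Z$ and the $u_i$. This formula depends only on $r$, $|Z|$, $t$ and the bits $c(u_i)$. It thus belongs to a list of $2^{O(d\log d)}$ formulas that is independent of $\mathcal S$, $X$, $A$ and $A_0$.

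Finally, merge the list into one formula $\varphi$. Use $O(d\log d)$ further pairs of variables, whose equality or inequality gives the binary digits of a position in the list. Since $|A|\ge2$, every position can be named by parameters from $A$. Then $\varphi$ satisfies (2)b with $k_0+O(d\log d)$ parameters. This completes the proof of Theorem (5). ■

## 4 Consequences and limits

### 4.1 A universal method

Suppose that the vocabulary is effectively given. One program then handles all learnable theories.

**(19) COROLLARY:** There is an algorithm that takes an index for a recursively enumerable theory $T$ and halts iff $T$ is learnable. On halting, it prints a formula that honestly defines $C$ from examples.

*Proof:* Search for $d\ge2$, formulas $\theta_s$, and derivations establishing (6)a,b. By Lemma (6), the search succeeds if $T$ is learnable. Conversely, (6)a,b imply $\dim(T)\le d$. Every number used in constructing $\varphi$ is computable from the value of $d$ found. ■

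The printed formula is itself a method of inquiry: conjecture any instance that fits the data and has its parameters among them. By the counting argument of [14], the chance that some such instance has error above $\varepsilon$ after $n\ge k$ independent examples is at most $n^k(1-\varepsilon)^{n-k}$.

### 4.2 Single concepts and finite models

The first part of the next corollary says exactly what the hypothesis of [18] amounts to.

**(20) COROLLARY:**

(a) Let $X\subseteq|\mathcal S|$. The complete theory of $(\mathcal S,X)$ has finite dimension iff one formula of $\mathcal L$ defines $X\cap A$ within $A$, from parameters in $A$, for every finite $A\subseteq|\mathcal S|$ with $|A|\ge2$.

(b) Let $\chi$ be a sentence whose only symbol outside $\mathcal L$ is $C$. If $\{\chi\}$ is learnable, then the second-order sentence $\exists C\,\chi$ is equivalent over finite structures to a sentence of $\mathcal L$.

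*Proof:* For (a), the property of the formula is expressed by one sentence for each size of $A$. It therefore holds in $(\mathcal S,X)$ iff it holds in all models of its theory. Apply (5).

For (b), take $A=|\mathcal S|$ in (2)a. Substitute $\varphi(x;\bar y)$ for $Cx$ in $\chi$, and quantify $\bar y$ existentially. To cover one-element structures, add two disjuncts in which $Cx$ is replaced by $x=x$ and by $x\ne x$. ■

### 4.3 Irreducibility to definable classes

One might hope for a stronger theorem, in which the instances of $\varphi$ themselves form a learnable class. Learning from a theory would then reduce to Example (3). This fails already for the theory $T_0$ of Example (4).

**(21) THEOREM:** There are a countable structure $\mathcal S^*$ and $X\in\mathrm{CON}(T_0,\mathcal S^*)$ with the following property. If the instances of $\psi(x;\bar y)\in\mathcal L$ have finite VC-dimension in $\mathcal S^*$, then there is a finite set on which no instance agrees with $X$, whatever parameters from $|\mathcal S^*|$ are used.

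*Proof:* Let $\mathcal K$ be the class of finite sets carrying an integer-valued function $f$ such that, for all $x,y,z$,
$$f(x,y)=-f(y,x)\qquad\text{and}\qquad|f(x,y)+f(y,z)+f(z,x)|\le1.$$
We view these as structures with one binary relation for each value of $f$.

To amalgamate $B\cup\{x\}$ and $B\cup\{y\}$ over $B$, consider the integers $f(x,a)+f(a,y)$ for $a\in B$. The triangles $xab$ and $yab$ show that any two of them differ by at most $2$. So some integer is within $1$ of all of them, and it may serve as $f(x,y)$. Repeating this step amalgamates arbitrary members of $\mathcal K$.

Let $(M,f)$ be the Fraïssé limit of $\mathcal K$ (see [11]). Let $\mathcal S=(M,R)$, where $Rxy$ iff $f(x,y)\ge0$. We claim:

**(22)** If $\psi$ has finite VC-dimension in $\mathcal S$, then each instance $\psi(x;\bar b)$ has constant truth value outside $\bar b$.

Let $b_1,\dots,b_j$ be the distinct entries of $\bar b$. By homogeneity, for $u$ outside $\bar b$ the truth value of $\psi(u;\bar b)$ depends only on the vector $(f(b_i,u))_{i\le j}$. The vectors that occur are exactly the integer vectors $t$ with
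$$|f(b_i,b_{i'})+t_{i'}-t_i|\le1\quad\text{for all }i,i'.$$
This set is closed under adding an integer to all coordinates, and under coordinatewise maximum. Given members $t$ and $t'$, consider the vectors $\max(t,t'-n)$ and $\max(t-n,t')$ for $n\in\omega$. They link $t$ to $t'$ by steps that change each coordinate by at most $1$.

So if the truth value is not constant, there are vectors $t,t'$ with opposite truth values that differ by at most $1$ in each coordinate. Take distinct $u_1,\dots,u_n\in M$ on which $f$ vanishes. Adjoin a copy of $\bar b$, giving each $u_i$ either the vector $t$ or the vector $t'$, as we please. The result belongs to $\mathcal K$, since a triangle containing two of the $u_i$ has sum at most $1$ in absolute value. It therefore embeds in $M$ over $u_1,\dots,u_n$. Thus $\psi$ shatters $n$ points for every $n$, which proves (22).

Fix $a\in M$. An $R$-path of length $n$ from $x$ to $a$ forces $f(x,a)\ge-n$. But $f(x,a)$ takes every integer value infinitely often. By compactness, $\mathcal S$ has a countable elementary extension $\mathcal S^*$ in which infinitely many points have no $R$-path to $a$. Let $X$ be the set of points that have one. Then $(\mathcal S^*,X)\models T_0$, and both $X$ and its complement are infinite.

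Suppose that $\psi(x;y_1,\dots,y_k)$ has finite VC-dimension in $\mathcal S^*$. It then has finite VC-dimension in $\mathcal S$. The conclusion of (22) is first-order, so it holds in $\mathcal S^*$. Hence no instance of $\psi$ agrees with $X$ on a set containing $k+1$ members of $X$ and $k+1$ nonmembers. ■

The restriction of the parameters to the sample is thus what controls generalization in Theorem (5). It cannot be traded for a bound on the VC-dimension of the formula.

## 5 Concluding remarks

Axioms that make a concept learnable also provide a single form in which conjectures about it can be stated, and that form can be extracted from a proof of learnability. We have bounded only the number of its parameters. Our formula is very long, and we make no claim that suitable parameters can be found efficiently.

The number of parameters is also not settled. The theory saying that $C$ has at most $d$ members leaves at least $\binom nd$ traces on $n$ points, so it requires $k\ge d$.

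**(23) OPEN QUESTION:**

(a) Do $O(d)$ parameters always suffice in Theorem (5)?

(b) What is the least degree of consistency, as a function of $d$, that a defining formula must test?

An affirmative answer to (a) would yield sample compression schemes of linear size, which is the conjecture left open in [5].

## References

[1] Alon, N., Ben-David, S., Cesa-Bianchi, N. & Haussler, D., "Scale-sensitive dimensions, uniform convergence, and learnability," *Journal of the ACM*, 44:615–631, 1997.

[2] Assouad, P., "Densité et dimension," *Annales de l'Institut Fourier*, 33:233–282, 1983.

[3] Bays, M., Kaplan, I. & Simon, P., "Density of compressible types and some consequences," arXiv:2107.05197.

[4] Blumer, A., Ehrenfeucht, A., Haussler, D. & Warmuth, M., "Learnability and the Vapnik-Chervonenkis dimension," *Journal of the ACM*, 36:929–965, 1989.

[5] Cai, Y., Gupta, V., Jiang, Y., Liaw, C., Mehta, A., Moran, S., Velegkas, G., Wang, D. & Warmuth, M., "Near-quadratic sample compression for all VC classes," arXiv:2611.25011, 2026.

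[6] Chang, C. C. & Keisler, H. J., *Model Theory*, third edition, North Holland, 1990.

[7] Chernikov, A. & Simon, P., "Externally definable sets and dependent pairs," *Israel Journal of Mathematics*, 194:409–425, 2013; Part II, *Transactions of the American Mathematical Society*, 367:5217–5235, 2015.

[8] Delle Rose, V., Kozachinskiy, A., Rojas, C. & Steifer, T., "Find a witness or shatter: the landscape of computable PAC learning," arXiv:2302.04731.

[9] Eshel, S. & Kaplan, I., "On uniform definability of types over finite sets for NIP formulas," *Journal of Mathematical Logic*, 21:2150015, 2021.

[10] Haussler, D. & Welzl, E., "ε-nets and simplex range queries," *Discrete and Computational Geometry*, 2:127–151, 1987.

[11] Hodges, W., *Model Theory*, Cambridge University Press, 1993.

[12] Jiang, Z., Munagala, K. & Wang, K., "Approximately stable committee selection," *Proceedings of the 52nd ACM Symposium on Theory of Computing*, 2020.

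[13] Laskowski, M. C., "Vapnik-Chervonenkis classes of definable sets," *Journal of the London Mathematical Society*, 45:377–384, 1992.

[14] Littlestone, N. & Warmuth, M., "Relating data compression and learnability," manuscript, University of California, Santa Cruz, 1986.

[15] Littlestone, N. & Warmuth, M., "The weighted majority algorithm," *Information and Computation*, 108:212–261, 1994.

[16] Moran, S. & Yehudayoff, A., "Sample compression schemes for VC classes," *Journal of the ACM*, 63(3), Article 21, 2016.

[17] Osherson, D., Stob, M. & Weinstein, S., "Logic and learning," Technical Report MS-CIS-90-65, University of Pennsylvania, 1990.

[18] Zambella, D., "Elementary classes of finite VC-dimension," arXiv:1412.5781.
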